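# A necessary and sufficient constraint qualification for constraint dissolving penalty methods with geometric constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constraint dissolving methods move explicit constraints into the objective function and keep geometric constraints in the subproblems. Jia, Lerch, Streif, and Schaller proved that the feasible accumulation points of their inexact penalty method are Mordukhovich stationary under asymptotic Mordukhovich regularity. We determine exactly when this conclusion holds. For an arbitrary closed geometric set, asymptotic regularity matters only along sequences that violate the local error bound, and the error bound alone is sufficient. If the fixed-point residual of the dissolving mapping is added to the penalty, a weaker, linearized error bound suffices. For convex, complementarity, switching, sparsity, and low-rank sets, the conclusion then holds for all objectives if and only if Guignard's condition holds on the feasible set. For equality constraints, this equivalence holds without the added term.

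**Keywords.** Geometric constraints · Constraint dissolving methods · Guignard's condition · Error bounds

**AMS subject classifications.** 49J52, 90C30, 90C46

## 1. Introduction

Sparsity, complementarity, and rank constraints define nonconvex sets onto which it is easy to project. In applications they usually appear together with smooth constraints, which leads to the problem

$$\min\ f(x)\quad\text{s.t.}\quad G(x)\in C,\quad x\in D. \tag{P}$$

Here $f:\mathbb R^n\to\mathbb R$ and $G:\mathbb R^n\to\mathbb R^m$ are of class $C^1$, the set $C$ is nonempty, closed, and convex, and $D$ is nonempty and closed.

A first class of methods for (P) consists of augmented Lagrangian and penalty decomposition methods [9, 12]. Their feasible accumulation points are Mordukhovich stationary (M-stationary) under asymptotic Mordukhovich regularity (AM-regularity) [15], which extends the cone-continuity property [2]. For nonlinear programs, Andreani et al. [1] identify the error bound as the weakest condition guaranteeing bounded multiplier estimates. Kanzow and Krüger [11] use a Polyak–Łojasiewicz condition for composite problems.

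A second class consists of constraint dissolving methods. They were developed for $D=\mathbb R^n$ in [18], for convex $D$ in [19], and for bounded-rank sets in [17], under linear independence or constant rank assumptions. The last work obtains the stronger property of proximal stationarity. Jia, Lerch, Streif, and Schaller treat arbitrary closed $D$ and prove M-stationarity of feasible accumulation points under AM-regularity [10, Theorem 3.3]. Liu, Shen, and Jia add slack variables and an adaptive penalty, and again assume AM-regularity [13, Theorem 3.4].

AM-regularity can fail for very regular feasible sets, such as the set of orthogonal projectors (Example 5.1). This manuscript replaces it by conditions that cannot be weakened. Our contributions are the following.

1. For arbitrary closed $D$, we give a necessary and sufficient condition for the conclusion of [10, Theorem 3.3]. It follows from AM-regularity and also from the error bound. For the classical penalty method, the error bound is not sufficient when $D$ is nonconvex (Example 5.3).
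2. We add one term to the penalty, which needs no further derivatives, and prove the same conclusion under a linearized error bound. We also show that the distance to the feasible set is $o(1/\beta_k)$, where $\beta_k$ is the penalty parameter, and that nearby accumulation points are automatically feasible.
3. For all convex sets $D$ and all sets in [10, Table 1], we show that Guignard's condition is necessary and sufficient for the extended method. If $C=\{0\}$, the same holds for the original method.

As in [10], we assume throughout that a constraint dissolving mapping is available. This assumption is essential for our results.

Section 2 introduces the constraint qualifications and studies dissolving mappings. Section 3 contains the algorithm and the convergence theorem, and Section 4 proves the equivalence with Guignard's condition. Examples follow in Section 5 and conclusions in Section 6.

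## 2. Preliminaries

For a closed set $\Omega$, we write $P_\Omega$, $\operatorname{dist}_\Omega$, $\mathcal T_\Omega$, $\widehat{\mathcal N}_\Omega$, and $\mathcal N^{\lim}_\Omega$ for the projection, the distance, the tangent cone, and the regular and limiting normal cones. We use their basic properties from [16, Chapter 6]. In particular, $\mathcal N_\Omega^{\lim}$ has closed graph, $x-y\in\widehat{\mathcal N}_\Omega(y)$ for $y\in P_\Omega(x)$, and normal vectors transform like gradients under $C^1$ changes of coordinates. We also need four further facts.

**(V1)** If $\xi\in\widehat{\mathcal N}_\Omega(\bar x)$, there is a $C^1$ function $\theta$ with $\nabla\theta(\bar x)=-\xi$ whose unique minimizer on $\Omega$ is $\bar x$ [16, Theorem 6.11].

**(V2)** If $\ell\perp\mathcal N_\Omega^{\lim}(\bar x)$, $x^j\to\bar x$ in $\Omega$, and $0<t_j\to0$, then $\Omega$ contains points $x^j+t_j\ell+o(t_j)$ [16, Theorem 6.28].

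**(V3)** Let $c$ be a $C^1$ mapping and $\bar x\in E:=\Omega\cap c^{-1}(0)$. Suppose that $\nabla c(\bar x)^T\lambda\in\mathcal N^{\lim}_\Omega(\bar x)$ only for $\lambda=0$. Then
$$\mathcal N_E^{\lim}(\bar x)\subset\operatorname{Range}\nabla c(\bar x)^T+\mathcal N_\Omega^{\lim}(\bar x).$$
Moreover, there is $\kappa>0$ with $\operatorname{dist}_{\Omega\cap c^{-1}(w)}(x)\le\kappa\|c(x)-w\|$ for $x\in\Omega$ near $\bar x$ and $w$ near $0$ [16, Theorems 6.14 and 9.43].

**(V4)** If $Q\subset\mathbb R^d$, $d\ge1$, is a closed semialgebraic cone, then $\mathcal N_Q^{\lim}(0)\setminus\widehat{\mathcal N}_Q(0)$ has empty interior. Indeed, the graph $\Gamma$ of $\widehat{\mathcal N}_Q$ is semialgebraic of dimension $d$ [7], so $\overline\Gamma\setminus\Gamma$ has dimension less than $d$ [6, Proposition 2.8.13].

### 2.1. Stationarity and constraint qualification concepts

Let $\mathcal F$ be the feasible set of (P), and put
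$$K(x):=\nabla G(x)^T\mathcal N_C(G(x)),\qquad N(x):=\mathcal N_D^{\lim}(x),\qquad v(x):=\tfrac12\operatorname{dist}_C^2(G(x)).$$
A point $\bar x\in\mathcal F$ is *M-stationary* if $-\nabla f(\bar x)\in K(\bar x)+N(\bar x)$. It is *AM-regular* if
$$\limsup_{x\to\bar x,\ z\to0}\big(\nabla G(x)^T\mathcal N_C(G(x)-z)+N(x)\big)\subset K(\bar x)+N(\bar x).$$
The *error bound* holds at $\bar x$ if $\operatorname{dist}_{\mathcal F}(x)\le\kappa\operatorname{dist}_C(G(x))$ for some $\kappa>0$ and all $x\in D$ near $\bar x$.

We use *Guignard's condition* in the multiplier form
$$\widehat{\mathcal N}_{\mathcal F}(\bar x)=K(\bar x)+\widehat{\mathcal N}_D(\bar x), \tag{1}$$
in which the inclusion $\supset$ always holds. For nonlinear programs, it is the weakest condition ensuring that local minimizers have multipliers [8]. It implies
$$\widehat{\mathcal N}_{\mathcal F}(\bar x)\subset K(\bar x)+N(\bar x). \tag{2}$$

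**Definition 2.1.** An *exit direction* at $\bar x\in\mathcal F$ is a limit of vectors $(x^j-y^j)/\|x^j-y^j\|$, where $x^j\to\bar x$ in $D\setminus\mathcal F$ and $y^j\in P_{\mathcal F}(x^j)$. The *linearized error bound* holds at $\bar x$ if $\nabla G(\bar x)u\notin\mathcal T_C(G(\bar x))$ for every exit direction $u$.

Equivalently, no exit direction lies in the polar cone $K(\bar x)^\circ$. Exit directions are the unit vectors of the restricted normal cone of Bauschke, Luke, Phan, and Wang [4].

### 2.2. Properties of constraint dissolving mappings

The following assumption is in force throughout. Every constraint dissolving mapping in the sense of [10, Definition 2.4] satisfies it.

**Assumption 1.** The mapping $\mathcal A:\mathbb R^n\to\mathbb R^n$ is $C^1$. With $T(x):=\nabla\mathcal A(x)^T$, every $x\in\mathcal F$ satisfies
$$\mathcal A(x)=x,\qquad T(x)K(x)=\{0\},\qquad T(x)\eta=\eta\quad\forall\eta\in N(x).$$

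We set $S(x):=(T(x)-I)^2$, and omit the argument of $K,N,T,S$ at the point under consideration. The next lemma refines the algebra of [10, Proposition 2.7].

**Lemma 2.2.** *Let $\bar x\in\mathcal F$.*

*(a) We have $S=I$ on $\operatorname{Span}K$ and $S=0$ on $\operatorname{Span}N$, so these spaces meet only in $0$. Every vector in $\operatorname{Range}(T-I)$ is the gradient at $\bar x$ of a $C^1$ function vanishing on $\mathcal F$, and*
$$K\subset\operatorname{Range}(T-I)\subset\widehat{\mathcal N}_{\mathcal F}(\bar x).$$

*(b) If (2) holds, then $K=\operatorname{Null}T=\operatorname{Range}S$, $S^2=S$, and $ST=0$. Moreover, $Tw\in K+N$ implies $Tw\in N$ and $w\in K+N$.*

*Proof.* Part (a) follows from Assumption 1 and the fact that $(T-I)w$ is the gradient of $x\mapsto\langle w,\mathcal A(x)-x\rangle$.

For (b), let $w\in\mathbb R^n$. By (a) and (2), $(T-I)w=\omega+\eta$ with $\omega\in K$ and $\eta\in N$. Applying $T-I$ gives $Sw=-\omega$. Since $\operatorname{Range}S$ is a subspace, we get $\operatorname{Range}S\subset K\subset\operatorname{Null}T$. As $S=I$ on $\operatorname{Null}T$, the three sets coincide, $S^2=S$, and $ST=TS=0$.

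If $Tw=\omega'+\eta'$ with $\omega'\in K$ and $\eta'\in N$, then $\omega'=STw=0$. Hence $Tw\in N$ and $T(w-Tw)=0$, so $w=(w-Tw)+Tw\in K+N$. ∎

For fixed $\bar x\in\mathcal F$, let $\Pi$ be the orthogonal projector onto $V:=\operatorname{Span}K(\bar x)$, and define
$$c:\mathbb R^n\to V,\quad c(x):=\Pi(x-\mathcal A(x)),\qquad E:=\{x\in D\mid c(x)=0\}\supset\mathcal F. \tag{3}$$
Since $T\Pi=0$, we have $\nabla c(\bar x)=\Pi$. Since $V\cap\operatorname{Span}N=\{0\}$, fact (V3) applies to $c$ and $D$, and
$$\Pi(N^\perp)=V. \tag{4}$$

**Proposition 2.3.** *The linearized error bound holds at $\bar x$ if and only if $K=V$ and $\mathcal F=E$ near $\bar x$. In this case (2) holds, and there is $\kappa>0$ with*
$$\operatorname{dist}_{\mathcal F}(x)\le\kappa\|c(x)\|\quad\text{for all }x\in D\text{ near }\bar x. \tag{5}$$

*Proof.* Let $x^j,y^j$ generate an exit direction $u$. Since $c$ is $C^1$ and $c(y^j)=0$,
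$$c(x^j)/\operatorname{dist}_{\mathcal F}(x^j)\to\Pi u. \tag{6}$$

Assume the linearized error bound. A sequence in $E\setminus\mathcal F$ converging to $\bar x$ would give an exit direction with $\Pi u=0$, hence $u\in K^\circ$. Thus $\mathcal F=E$ near $\bar x$.

If the convex cone $K$ differs from $V$, there is a nonzero $w\in V\cap K^\circ$. By (V3), there are $x^j\to\bar x$ in $D$ with $c(x^j)=w/j$. These points are infeasible, and by (6) a subsequence generates an exit direction with $\Pi u\in\mathbb R_+w$. Again $u\in K^\circ$, which is impossible. Hence $K=V$.

Conversely, let $K=V$ and $\mathcal F=E$ near $\bar x$. Then (V3) yields (2) and (5). By (5) and (6), every exit direction satisfies $\Pi u\ne0$, so $u\notin V^\perp=K^\circ$. ∎

The next condition tests asymptotic regularity only along sequences that violate the error bound. Restricting the test sequences is also the idea behind directional asymptotic regularity [5].

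**Definition 2.4.** A point $\bar x\in\mathcal F$ is *dissolving regular* if (2) holds and $N(\bar x)$ contains every $\xi\in\operatorname{Range}T(\bar x)$ of the form $\xi=\lim_j\big(b_j\nabla v(x^j)+\eta^j\big)$, where
$$b_j\ge0,\qquad \eta^j\in N(x^j),\qquad D\setminus\mathcal F\ni x^j\to\bar x,\qquad \frac{\operatorname{dist}_C(G(x^j))}{\operatorname{dist}_{\mathcal F}(x^j)}\to0.$$

## 3. Algorithm and convergence

For a fixed weight $\gamma\ge0$, define
$$\rho(x):=\big(\operatorname{dist}_C^2(G(x))+\gamma\|\mathcal A(x)-x\|^2\big)^{1/2},\qquad p:=\tfrac12\rho^2,\qquad h_\beta:=f\circ\mathcal A+\beta p.$$
The function $p$ is $C^1$, and its zero set in $D$ is $\mathcal F$. For $\gamma=0$, the following scheme is [10, Algorithm 1].

> **Algorithm 1** (Constraint dissolving inexact penalty method with weight $\gamma$).
> Choose $x^0\in D$ and $\beta_0>0$. For $k=0,1,\dots$:
> 1. Find $x^{k+1}\in D$ and $\varepsilon^{k+1}$ with $\varepsilon^{k+1}\in\nabla h_{\beta_k}(x^{k+1})+N(x^{k+1})$.
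> 2. Choose $\beta_{k+1}\ge\beta_k$.

A *run* is a sequence generated in this way with $\varepsilon^k\to0$ and $\beta_k\to\infty$. We call the method *reliable at* $\bar x\in\mathcal F$ if, for every $C^1$ objective $f$, the point $\bar x$ is M-stationary whenever it is an accumulation point of a run. Thus [10, Theorem 3.3] asserts reliability for $\gamma=0$ under AM-regularity.

We start with the classical penalization argument.

**Lemma 3.1.** *(a) Let $D'\subset D$ be compact, and let $\bar x$ be the unique minimizer of a continuous function $\theta$ on $\mathcal F\cap D'$. Then minimizers $x^j$ of $\theta+jp$ on $D'$ converge to $\bar x$.*

*(b) If $\bar x$ is AM-regular, or if the method is reliable at $\bar x$ for some $\gamma\ge0$, then (2) holds.*

*Proof.* Since $\theta(x^j)+jp(x^j)\le\theta(\bar x)$, each accumulation point is feasible and has value at most $\theta(\bar x)$. This proves (a).

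For (b), take $\xi\in\widehat{\mathcal N}_{\mathcal F}(\bar x)$ and $\theta$ from (V1). Let $D'$ be the intersection of $D$ with a closed ball around $\bar x$. By (a), $-\nabla\theta(x^j)\in j\nabla p(x^j)+N(x^j)$ for large $j$. With $\gamma=0$, AM-regularity gives $\xi\in K+N$.

Part (a) also applies to $\theta\circ\mathcal A$, which equals $\theta$ on $\mathcal F$. This produces a run for $f=\theta$ converging to $\bar x$, so reliability gives $\xi\in K+N$ as well. ∎

**Lemma 3.2.** *Let $x^j\to\bar x\in\mathcal F$ with $x^j\in D\setminus\mathcal F$, let $y^j\in P_{\mathcal F}(x^j)$, and set $t_j:=\|x^j-y^j\|$. Along a subsequence, $(x^j-y^j)/t_j\to u$ and $\nabla\rho(x^j)\to\zeta\in\operatorname{Range}(T-I)$, and*
$$\limsup_j\rho(x^j)/t_j\le\langle\zeta,u\rangle. \tag{7}$$
*If $\gamma=0$, then $\zeta\in K$.*

*Proof.* Write $\rho=\operatorname{dist}_{C'}\circ H$ with $H(x):=(G(x),\sqrt\gamma(\mathcal A(x)-x))$ and $C':=C\times\{0\}$. The unit vector
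$$\mu^j:=\big(H(x^j)-P_{C'}(H(x^j))\big)/\rho(x^j)$$
is normal to $C'$ at $P_{C'}(H(x^j))$, and $\nabla\rho(x^j)=\nabla H(x^j)^T\mu^j$. Along a subsequence, the directions converge and $\mu^j\to(\mu_1,\mu_2)$ with $\mu_1\in\mathcal N_C(G(\bar x))$. Hence
$$\zeta=\nabla G(\bar x)^T\mu_1+\sqrt\gamma\,(T-I)\mu_2,$$
which lies in the stated sets by Lemma 2.2(a). Since $H(y^j)\in C'$ and $C'$ is convex,
$$\rho(x^j)\le\langle\mu^j,H(x^j)-H(y^j)\rangle=t_j\langle\zeta,u\rangle+o(t_j).\qquad∎$$

The constraint qualifications are related as follows.

**Proposition 3.3.** *Let $\bar x\in\mathcal F$.*

*(a) The error bound implies the linearized error bound. The two are equivalent if $C=\{0\}$.*

*(b) AM-regularity and the error bound each imply dissolving regularity.*

*Proof.* Under the error bound, (7) with $\gamma=0$ gives, for each exit direction $u$, some $\zeta\in K$ with $\langle\zeta,u\rangle>0$. Conversely, if $C=\{0\}$, a sequence with $\|G(x^j)\|/\operatorname{dist}_{\mathcal F}(x^j)\to0$ generates an exit direction with $\nabla G(\bar x)u=0$. This proves (a).

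Under the error bound, (2) follows from (a) and Proposition 2.3, and Definition 2.4 has no test sequences. Under AM-regularity, (2) follows from Lemma 3.1(b). Each $\xi$ in Definition 2.4 then lies in $K+N$, and hence in $N$ by Lemma 2.2(b). ∎

The key step is that, near $\bar x$, the gradient of $\rho$ cannot be balanced by vectors that $S$ annihilates. These include the normals to $D$ and the dissolved gradient $T\nabla f(\bar x)$.

**Lemma 3.4.** *Suppose that $\gamma>0$ and the linearized error bound holds at $\bar x$, or that $\gamma=0$ and the error bound holds at $\bar x$. Then $\rho\ge\delta\operatorname{dist}_{\mathcal F}$ on $D$ near $\bar x$ for some $\delta>0$, and every limit $\zeta$ in Lemma 3.2 satisfies $S\zeta\ne0$.*

*Proof.* In both cases, Propositions 2.3 and 3.3 give (2) and (5). The first claim is the error bound if $\gamma=0$. If $\gamma>0$, it follows from (5) and $\|c(x)\|\le\|\mathcal A(x)-x\|$. By (7),
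$$\langle\zeta,u\rangle\ge\delta. \tag{8}$$

Assume $S\zeta=0$. Lemma 2.2(a) and (2) give $\zeta\in K+N$, and its component in $K$ is $S\zeta$. Thus $\zeta\in N$.

By (4), there is $\ell\in N^\perp$ with $\Pi\ell=\Pi u$. By (V2), the set $D$ contains points
$$\tilde x^j=x^j-t_j\ell+o(t_j)=y^j+t_j(u-\ell)+o(t_j).$$
Then $c(\tilde x^j)=t_j\Pi(u-\ell)+o(t_j)=o(t_j)$, so $\operatorname{dist}_{\mathcal F}(\tilde x^j)=o(t_j)$ by (5).

By Lemma 2.2(a), $\zeta=\nabla\psi(\bar x)$ for a $C^1$ function $\psi$ vanishing on $\mathcal F$. Therefore
$$o(t_j)=\psi(\tilde x^j)-\psi(y^j)=t_j\langle\zeta,u-\ell\rangle+o(t_j).$$
It follows that $\langle\zeta,u\rangle=\langle\zeta,\ell\rangle=0$, contradicting (8). ∎

We can now prove the convergence theorem. By Proposition 3.3(b), its first part contains [10, Theorem 3.3].

**Theorem 3.5.** *Let Assumption 1 hold, let $D$ be any closed set, and let $\bar x\in\mathcal F$.*

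*(a) For $\gamma=0$, Algorithm 1 is reliable at $\bar x$ if and only if $\bar x$ is dissolving regular.*

*(b) Suppose that $\gamma>0$ and the linearized error bound holds at $\bar x$, or that $\gamma=0$ and the error bound holds at $\bar x$. Then Algorithm 1 is reliable at $\bar x$, and*
$$\beta_k\operatorname{dist}_{\mathcal F}(x^{k+1})\to0$$
*along every subsequence of a run with $x^{k+1}\to\bar x$. Moreover, some neighborhood of $\bar x$, independent of $f$, contains no infeasible accumulation point of any run.*

*Proof.* Suppose that $\bar x$ is an accumulation point of a run, and put $g:=\nabla f(\bar x)$. After relabeling a subsequence, we have $x^j\to\bar x$, penalty parameters $b_j$, and $\eta^j\in N(x^j)$ with
$$b_j\nabla p(x^j)+\eta^j\to-Tg. \tag{9}$$
Set $\sigma_j:=b_j\rho(x^j)$, so that $b_j\nabla p(x^j)=\sigma_j\nabla\rho(x^j)$ at infeasible points. Condition (2) holds under dissolving regularity and under the assumptions of (b). By Lemma 2.2(b), M-stationarity therefore follows once $-Tg\in K+N$.

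*Sufficiency in (a).* If $x^j\in\mathcal F$ infinitely often, then $\nabla p(x^j)=0$ for these $j$, and $-Tg\in N$. Otherwise, we may assume that all $x^j$ are infeasible. If $\rho(x^j)/\operatorname{dist}_{\mathcal F}(x^j)$ tends to zero along a subsequence, then $-Tg\in N$ by Definition 2.4.

In the remaining case, Lemma 3.2 gives a subsequence with $\nabla\rho(x^j)\to\zeta\in K\setminus\{0\}$. If $\sigma_j$ were unbounded on it, dividing (9) by $\sigma_j$ would give $-\zeta\in N$, contrary to Lemma 2.2(a). So we may assume $\sigma_j\to\sigma\ge0$, and then $-Tg\in\sigma\zeta+N\subset K+N$.

*Necessity in (a).* Reliability implies (2) by Lemma 3.1(b). Let $\xi=Tw$ be a limit as in Definition 2.4. If $b_j$ has a bounded subsequence, then $\xi\in N$ because $\nabla v(x^j)\to0$. Otherwise, pass to a subsequence on which $b_j$ increases to infinity. It is a run for $f(x)=-\langle w,x\rangle$, since
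$$-T(x^j)w+b_j\nabla v(x^j)+\eta^j\to0.$$
Reliability gives $w\in K+N$, and hence $\xi=Tw\in N$.

*Part (b).* We claim that $\sigma_j\to0$. If not, there is a subsequence of infeasible points on which $1/\sigma_j\to s\in[0,\infty)$ and $\nabla\rho(x^j)\to\zeta$ as in Lemma 3.2. Dividing (9) by $\sigma_j$ gives $-sTg-\zeta\in N$. Since $ST=0$ and $S$ vanishes on $N$, we obtain $S\zeta=0$. This contradicts Lemma 3.4.

Thus $\sigma_j\to0$. As $\nabla\rho$ is bounded on $D\setminus\mathcal F$ near $\bar x$, (9) yields $-Tg\in N$. Furthermore, $b_j\operatorname{dist}_{\mathcal F}(x^j)\le\sigma_j/\delta\to0$.

Finally, let $\hat x$ be an infeasible accumulation point of any run. Dividing the inclusion in Step 1 by $\beta_k$ and passing to the limit gives $-\nabla\rho(\hat x)\in N(\hat x)$. If infeasible points with this property accumulated at $\bar x$, Lemma 3.2 would produce a limit $\zeta\in-N$. Then $S\zeta=0$, again contradicting Lemma 3.4. ∎

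## 4. Guignard's condition for geometric constraint sets

For the sets that occur in applications, reliability has a simpler description.

**Definition 4.1.** (a) The set $D$ is *subsmooth* [3] if, for every $\bar x\in D$ and $\delta>0$,
$$\langle\eta,x-y\rangle\le\delta\|\eta\|\|x-y\|\quad\text{for all }x,y\in D\text{ near }\bar x\text{ and }\eta\in N(y).$$

(b) The set $D$ is *locally conic* if, around each of its points, a $C^1$ change of coordinates sends that point to $0$ and $D$ locally onto a closed semialgebraic cone $Q$. It is *simply conic* if these cones can be chosen such that
$$y\in Q,\quad\nu\in\widehat{\mathcal N}_Q(y),\quad y+\nu\in Q\quad\Longrightarrow\quad\nu=0. \tag{10}$$

Convex sets, prox-regular sets, and closed $C^1$ submanifolds are subsmooth. Finite unions of polyhedra are locally conic. Appendix A shows that the disjunctive, sparsity, and low-rank sets of [10], and their products, are simply conic.

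We first construct convenient coordinates. Let $D$ be locally conic, let $c$ and $E$ be as in (3), and identify $V$ with $\mathbb R^r$. Consider $x\in E$ with
$$\nabla c(x)\,N(x)^\perp=\mathbb R^r. \tag{11}$$
Let $\widetilde Q$ be the cone describing $D$ at $x$, and put $L:=\mathcal N^{\lim}_{\widetilde Q}(0)^\perp$. Applying (V2) to the points $t_jq$ with $q\in\widetilde Q$ shows that $\widetilde Q+L=\widetilde Q$. Hence $\widetilde Q=L\times Q$, where $Q\subset L^\perp\cong\mathbb R^d$ is a closed semialgebraic cone and $\mathcal N_Q^{\lim}(0)$ spans $\mathbb R^d$. Property (10) passes from $\widetilde Q$ to $Q$.

By (11) and the inverse function theorem, we may replace $r$ of the coordinates in $L$ by $c$. This gives *adapted coordinates* $(z,a,q)$, centered at $x$, in which
$$D=\{q\in Q\},\qquad E=\{z=0,\ q\in Q\},\qquad\operatorname{Span}N(x)=\{0\}\times\{0\}\times\mathbb R^d.$$
Every normal to $D$ at a nearby point $(z,a,q)$ has the form $(0,0,\nu)$ with $\nu\perp q$. Thus (11) persists near $x$, and $\dim N(\cdot)^\perp$ is strictly larger than at $x$ wherever $q\ne0$.

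The next lemma shows that a failure of the linearized error bound produces a whole branch of $D$ that is infeasible.

**Lemma 4.2.** *Let $D$ be locally conic, and let (2) hold at all feasible points. Suppose that the linearized error bound fails at $\bar x\in\mathcal F$. Then there are $x'\in\mathcal F$, adapted coordinates at $x'$, and closed cones $Q_1,Q_2$ with*
$$Q=Q_1\cup Q_2,\qquad Q_1\cap Q_2=\{0\},\qquad Q_2\ne\{0\},\qquad\mathcal F\subset\{q\in Q_1\}\ \text{near }x'.$$

*Proof.* By Lemma 2.2(b), $K(x)$ is the range of the projector $S(x)$ for every $x\in\mathcal F$. It is therefore a subspace whose dimension, the trace of $S(x)$, is locally constant on $\mathcal F$. By Proposition 2.3,
$$\bar x\in Z:=\mathcal F\cap\overline{E\setminus\mathcal F}.$$
Condition (11) holds at $\bar x$ by (4). Choose an open neighborhood $U$ of $\bar x$ such that (11) holds on $E\cap U$ and $\dim K=r$ on $\mathcal F\cap U$.

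Let $x'$ maximize $\dim N(\cdot)^\perp$ over $Z\cap U$. Take adapted coordinates at $x'$ on a product of balls of radius $\tau$ inside $U$. By maximality, $q=0$ on $Z$ in this chart. Hence $\mathcal F\cap\{q\ne0\}$ is relatively open and closed in $E\cap\{q\ne0\}$.

For each unit vector $e\in Q$, the connected set
$$\{(0,a,te)\mid\|a\|<\tau,\ 0<t<\tau\}$$
is therefore either contained in $\mathcal F$ or disjoint from it. Let $Q_1$ and $Q_2$ consist of $0$ and the positive multiples of the vectors of the first and second kind, respectively. The kind of $e$ is determined by the point $(0,0,\tau e/2)$, so it is locally constant in $e$. Thus both cones are closed. It remains to show that $Q_2\ne\{0\}$.

If $Q_2=\{0\}\ne Q$, then $\mathcal F$ contains the dense subset $E\cap\{q\ne0\}$ of $E$ in the chart. So $\mathcal F=E$ near $x'$, contradicting $x'\in Z$.

If $Q=\{0\}$, choose $x\in E\setminus\mathcal F$ close to $x'$ and a nearest point $y\in\mathcal F$, with distances measured in the chart. Then $\widehat{\mathcal N}_{\mathcal F}(y)$ contains $\mathbb R^r\times\{0\}\times\mathbb R^d$ and the nonzero vector $x-y$, which has only an $a$-component. Its span thus has dimension greater than $r+d$. But $K(y)+N(y)$ has dimension at most $r+d$, contradicting (2). ∎

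**Theorem 4.3.** *Let Assumption 1 hold, and let $D$ be subsmooth or locally conic. Then the following statements are equivalent.*

*(i) The linearized error bound holds at all feasible points.*

*(ii) For every $\gamma>0$, Algorithm 1 is reliable at all feasible points.*

*(iii) For some $\gamma\ge0$, Algorithm 1 is reliable at all feasible points.*

*If $D$ is subsmooth or simply conic, they are also equivalent to the following.*

*(iv) Guignard's condition (1) holds at all feasible points.*

*If $C=\{0\}$, statements (i)–(iii) are also equivalent to reliability for $\gamma=0$ at all feasible points, and to the error bound at all feasible points.*

*Proof.* Theorem 3.5(b) gives (i) ⇒ (ii), and (ii) ⇒ (iii) is clear. Each of (iii) and (iv) implies (2) on $\mathcal F$, the former by Lemma 3.1(b). The last assertion follows from the equivalence of (i)–(iii), Proposition 3.3(a), and Theorem 3.5(b).

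*Subsmooth sets.* Here $N=\widehat{\mathcal N}_D$, so (1) and (2) coincide, and (i) ⇒ (iv) follows from Proposition 2.3. It remains to derive (i) from the validity of (2) on $\mathcal F$.

Let $u=\lim u^j$ be an exit direction at $\bar x$, where $u^j=(x^j-y^j)/\|x^j-y^j\|\in\widehat{\mathcal N}_{\mathcal F}(y^j)$. By (2), $u^j=\omega^j+\eta^j$ with $\omega^j\in K(y^j)$ and $\eta^j\in N(y^j)$. Lemma 2.2 gives
$$\omega^j=S(y^j)u^j\to S(\bar x)u\in K(\bar x).$$
In particular $\eta^j$ is bounded, and subsmoothness yields $\limsup\langle\eta^j,u^j\rangle\le0$. Since $\|u^j\|=1$, we get $\langle S(\bar x)u,u\rangle\ge1$. Thus $u\notin K(\bar x)^\circ$.

*Locally conic sets, (i) ⇒ (iv).* Take adapted coordinates at $\bar x\in\mathcal F$. By Proposition 2.3, $\mathcal F=\{z=0,\ q\in Q\}$ locally and $K=\mathbb R^r\times\{0\}\times\{0\}$. The product rule for regular normal cones gives (1).

*Locally conic sets, (iii) ⇒ (i).* Suppose that (i) fails. Take $x',Q_1,Q_2$ from Lemma 4.2 and a unit vector $e\in Q_2$. The open half-space $\{\nu\mid\langle\nu,e\rangle>0\}$ does not meet $\widehat{\mathcal N}_Q(0)$. By (V4), it contains some $\nu\notin\mathcal N_Q^{\lim}(0)$. Choose a $C^1$ function $f$ that near $x'$ is given by
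$$f=-\langle\nu,q\rangle+\|(z,a,q)\|^2.$$
Let $D'$ be the intersection of $\{q\in Q_2\}$ with a small closed coordinate ball. Since $q=0$ on $\mathcal F\cap D'$, Lemma 3.1(a) shows that minimizers $x^j$ of $f+jp$ on $D'$ converge to $x'$.

The function $f+jp$ is nonnegative where $q=0$. It is negative at $(0,0,te)$ for small $t>0$, because $p$ and $\nabla p$ vanish at $x'$. Hence the $q$-component of $x^j$ lies in $Q_2\setminus\{0\}$. For large $j$, the sets $D'$ and $D$ therefore agree near $x^j$, and
$$0\in\nabla f(x^j)+j\nabla p(x^j)+N(x^j).$$
Since $\nabla f(x')\in\operatorname{Span}N(x')$ is fixed by $T(x')$, we have $\nabla(f\circ\mathcal A)(x^j)-\nabla f(x^j)\to0$. So a tail of $\{x^j\}$ is a run, and (iii) gives $-\nabla f(x')\in K(x')+N(x')$. By Lemma 2.2(a), the component in $K(x')$ vanishes. This means $\nu\in\mathcal N_Q^{\lim}(0)$, a contradiction.

*Simply conic sets, (iv) ⇒ (i).* Suppose again that (i) fails, and take $x',Q_1,Q_2,e$ as above, with $Q$ satisfying (10). Let $y\in P_{Q_1}(e)$. If $y\ne0$, then $Q=Q_1$ near $y$. So $0\ne e-y\in\widehat{\mathcal N}_Q(y)$, contradicting (10).

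If $y=0$, then $\langle e,q\rangle\le0$ on $Q_1$, so $(0,0,e)\in\widehat{\mathcal N}_{\mathcal F}(x')$. This vector lies in $\operatorname{Span}N(x')$. By (1) and Lemma 2.2(a), it belongs to $\widehat{\mathcal N}_D(x')$. Hence $e\in\widehat{\mathcal N}_Q(0)$, which is impossible for $0\ne e\in Q$. ∎

For these sets, the method with $\gamma>0$ thus covers every constraint system covered by [10, Theorem 3.3]. For convex $D$, Guignard's condition is also the limit for any other method: by (V1), wherever it fails there is an objective whose unique global minimizer is not M-stationary.

## 5. Examples

The first two examples show that both parts of Theorem 3.5 go beyond [10]. The third shows that the structural assumptions are needed.

**Example 5.1 (Orthogonal projectors).** Let $D$ be the space of symmetric matrices, $C=\{0\}$, and $G(X)=X^2-X$. Let $\mathcal A(X)=3X^2-2X^3$ be McWeeny's purification mapping [14].

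In an eigenbasis of $X$, the derivative of $G$ multiplies the $(i,j)$ entry by $\lambda_i+\lambda_j-1$. At a projector $X$, the cone $K(X)$ therefore consists of the matrices that are block diagonal with respect to the range and kernel of $X$. The derivative of $\mathcal A$ is self-adjoint and annihilates these matrices, so Assumption 1 holds.

The error bound holds because $|\lambda^2-\lambda|\ge\frac12\operatorname{dist}_{\{0,1\}}(\lambda)$. Thus the original method is reliable by Theorem 3.5. However, $\nabla G(X+tI)$ is invertible for $0<t<1/2$, so AM-regularity fails at every projector other than $0$ and $I$.

**Example 5.2 (The added term is needed for general $C$).** In the variables $(s,y)\in D=\mathbb R^2$, consider
$$\min\ \tfrac12(s-1)^2\quad\text{s.t.}\quad y-s^2\le0,\quad-y-s^2\le0,\quad g(s,y):=y\big((y-s^3)^2+s^8\big)=0.$$
Here $\mathcal F=\mathbb R\times\{0\}$, and $K=\{0\}\times\mathbb R$ at every feasible point. Thus Guignard's condition holds, and $\mathcal A(s,y)=(s,0)$ satisfies Assumption 1. For $\gamma>0$, Theorem 4.3 shows that the solution $(1,0)$ is the only possible feasible accumulation point.

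Now let $\gamma=0$ and let $s>0$ be small. We have $g(s,s^3)=s^{11}$, whereas $g\ge s^9/8$ at $y=s^3/2$ and $y=2s^3$. So $g(s,\cdot)$ has a local minimizer $y(s)$ between these values, and both inequalities are inactive there. From
$$0=\partial_yg=(y-s^3)^2+s^8+2y(y-s^3)$$
we get $y(s)<s^3$, and hence $\partial_sg=y\big(6s^2(s^3-y)+8s^7\big)>0$. Therefore $(s,y(s))$ is stationary for $h_\beta$ with $\beta=(1-s)/(g\,\partial_sg)$.

Letting $s\downarrow0$ gives a run converging to the origin, which is not M-stationary. Since $f\circ\mathcal A=f$, it is also a run of the classical quadratic penalty method. Every constraint qualification that suffices for that method thus fails at the origin. By Theorem 3.5 and Proposition 3.3, so do AM-regularity and the error bound.

**Example 5.3 (Limits of the results).** (a) Let $D=\{x\in\mathbb R^3\mid x_2x_3=0\}$, $C=\{0\}$, $G(x)=(x_3,x_2-x_1^2)$, and $f(x)=-x_1$. Since $\nabla G$ has full rank and $G^{-1}(0)\subset D$, the error bound and Guignard's condition hold on $\mathcal F$. The points $(t,0,0)$, $t>0$, are M-stationary for $f+v/(2t^3)$ over $D$, but their limit $0$ is not M-stationary for (P). So the results fail if Assumption 1 is dropped and $\mathcal A$ is the identity.

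(b) Let $D=\{x\in\mathbb R^2\mid x_1x_2(x_1-x_2)=0\}$, $C=\{0\}$, $G(x)=x_1^2x_2^2$, and $\mathcal A(x)=x$. Assumption 1 and Guignard's condition hold, but the linearized error bound fails at $0$. So (10) cannot be omitted from the equivalence with (iv).

## 6. Conclusions

We characterized the constraint systems on which the constraint dissolving inexact penalty method has only M-stationary feasible accumulation points. For arbitrary closed sets, the exact condition is sequential and is implied by both AM-regularity and the error bound. For convex sets and the standard geometric sets, Guignard's condition is necessary and sufficient, provided that $C=\{0\}$ or the fixed-point residual is penalized.

The existence of a dissolving mapping remains a real restriction. By Proposition 2.3, the feasible set under the conditions of Theorem 4.3 is locally the intersection of $D$ with a transversal $C^1$ manifold, even when its description through $G$ is degenerate.

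## Appendix A. Analysis of the geometric sets

We verify that the sets considered in [10] are simply conic. This property is preserved under products, and convex cones satisfy (10) because $\langle\nu,(y+\nu)-y\rangle\le0$.

*Local cones.* Near a vector with $s$ nonzero entries, the set $\{\|x\|_0\le\kappa\}$ is the product of $\mathbb R^s$ and a sparsity cone of level $\kappa-s$. The same holds with sign restrictions. Each factor of a disjunctive set in [10, Table 1] is locally a line, a half-line, or a planar sparsity cone of level one, possibly with sign restrictions.

At a matrix of rank $s$, choose bases in which its leading $s\times s$ block is invertible, and replace the trailing block by its Schur complement. This is a smooth change of coordinates. It turns $\{\operatorname{rank}X\le\kappa\}$ into the product of a linear space and a cone of matrices of rank at most $\kappa-s$. It also applies to symmetric and to positive semidefinite matrices.

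*Property (10).* Let $Q$ be one of these sparsity or rank cones, of level $\kappa'$. Call the number of nonzero entries, or the rank, the size of an element. Let $y\in Q$, $\nu\in\widehat{\mathcal N}_Q(y)$, and $y+\nu\in Q$.

If $y$ has size $\kappa'$, then $\nu$ and $y$ have disjoint supports, or orthogonal row and column spaces. Their sizes add, so $\nu=0$.

If $y$ has smaller size, then $y+te\in Q$ for all $t\ge0$ and all $e\in Q$ of size one. Thus $\langle\nu,e\rangle\le0$. Every element of $Q$ is a sum of such elements $e$, so $\langle\nu,y+\nu\rangle\le0$. Since $Q$ is a cone, $\langle\nu,y\rangle=0$, and hence $\nu=0$.
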